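# A Counting Proof for Learning Sparse Boolean Polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*— An unknown function $f:\{-1,1\}^n\to\mathbb R$ is observed, possibly with noise, at $m$ uniformly random points. Negahban and Shah [1] showed that if $f$ is close to an $s$-sparse polynomial, then $\ell_1$ minimization learns it from $m=O(s^2n)$ observations. We prove their theorem, with the same constants, by one count and one three-line chain of inequalities. The proof needs no exponential tail bound, no restricted eigenvalue condition and no case analysis. Its only tools are the Markov, Cauchy–Schwarz and triangle inequalities. It also shows that $2n$-wise independent samples suffice.**

## I. Introduction.

A real function of $n$ binary features has $2^n$ degrees of freedom, so it can be learned from few examples only if it has some structure. A natural assumption is that few interactions among the features matter. That is, in the expansion

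$$f(x)=\sum_{J\subset[n]}\alpha_J\chi_J(x),\qquad \chi_J(x)=\prod_{j\in J}x_j, \tag{1}$$

all but $s$ of the coefficients are zero or small. For example, a $d$-Junta, which depends on only $d$ features, has this form with $s\le 2^d$.

Negahban and Shah [1] proved that a convex program learns such a function from $O(s^2n)$ random examples. Their proof has four stages:

1. They derive a cone condition on the error, cf. [2].
2. They find the law of the entrywise product of two columns of the sensing matrix.
3. They obtain incoherence from the Azuma–Hoeffding inequality and a union bound over pairs of columns.
4. They square the cone condition and combine it with incoherence to reach a restricted eigenvalue condition.

The deterministic part of this scheme goes back to Donoho, Elad and Temlyakov [3]. See [4] for approximately sparse signals and [5] for a classroom treatment of the Lasso along the same lines. Another route to recovery passes through the width property of Kashin and Temlyakov [6] and its robust version, due to Cahill and Mixon [7]. Restricted isometry estimates [8], [9] give sample sizes nearly linear in $s$, but their proofs are much longer.

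### A. Summary of results.

We prove Theorem 1 of [1] in full, including noise, approximate sparsity and the constants $4096$, $4$ and $8$. The failure probability is at most $4^{-n}$, and a single event serves all functions, noise vectors and index sets. The proof has one lemma and relies on none of the cited results.

The argument is simpler than the scheme above in two places. First, stages 2 and 3 are replaced by a crude count of the sequences in which every symbol occurs an even number of times. This removes the concentration inequality, and with it the need for fully independent samples. Second, the lemma bounds the error linearly, so the optimality of the estimate can simply be added to it. Stages 1 and 4 then reduce to the triangle inequality in each coordinate and one use of Cauchy–Schwarz.

The gain is in the number of steps and the tools required. The underlying reason for recovery is still incoherence, and the individual ingredients are classical. The count is the one behind Khintchine's inequality [10]. Alon and Roichman [11] used such moments for random Cayley graphs, and their use under limited independence is standard [12]. The expansion of the square in (12) below appears in [3] and [1]. Our lemma is an additive form of the robust width property. The closest relative of our final chain is the proof of [7, Theorem 3], which uses the cone inequality and a case distinction. Our coordinatewise estimate, once summed, is that same cone inequality.

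## II. Setup and problem statement.

We work in the model of [1], with a weaker assumption on the samples.

### A. Notations.

Let $m,n\ge1$ and $[n]=\{1,\dots,n\}$. Vectors in $\mathbb R^{2^n}$ are indexed by the subsets of $[n]$. If $S$ is a family of such subsets, $v_S$ is the restriction of $v$ to $S$, and $S^c$ is the complementary family. We write $J\triangle K$ for the symmetric difference and $\|\cdot\|_p$ for the usual $\ell_p$ norm.

### B. Fourier representation.

With $\chi_\emptyset=1$, every $f:\{-1,1\}^n\to\mathbb R$ has a unique expansion (1), whose coefficient vector we call $\alpha$. We use two facts. Since $x_j^2=1$, we have $\chi_J\chi_K=\chi_{J\triangle K}$. If $J\ne\emptyset$ and $x$ is uniform, then $\chi_J(x)$ has mean zero, because flipping one coordinate in $J$ changes its sign.

### C. Sparse polynomials.

The function $f$ is $s$-sparse if $\alpha_{S^c}=0$ for some family $S$ of size $s$. For a general $f$, the quantity $\|\alpha_{S^c}\|_1$ measures how far $\alpha$ is from being supported on $S$.

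### D. Observation model.

Each of the points $x^1,\dots,x^m$ is uniform on $\{-1,1\}^n$, and any $2n$ or fewer of them are independent. This includes the independent samples of [1]. Let $A$ be the $m\times2^n$ matrix with entries $A_{i,J}=\chi_J(x^i)$. The labels $y_i=f(x^i)+\varepsilon_i$ satisfy

$$y=A\alpha+\varepsilon,\qquad \frac1{\sqrt m}\|\varepsilon\|_2\le\epsilon, \tag{2}$$

where $\epsilon\ge0$ is known. The noise is otherwise arbitrary and may depend on the samples.

### E. Problem statement.

From the points and their labels, we wish to estimate $\alpha$ with an $\ell_2$ error controlled by $\epsilon$ and $\|\alpha_{S^c}\|_1$. By Parseval's identity, this error is also the root mean square error in $f$ over the cube.

## III. Results.

We recall the estimator and then state its guarantee.

### A. Recovery algorithm.

As in [1], [2], the estimate is any

$$\widehat\alpha\in\arg\min_{\beta\in\mathbb R^{2^n}}\|\beta\|_1\quad\text{subject to}\quad\frac1{\sqrt m}\|A\beta-y\|_2\le\epsilon. \tag{3}$$

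The feasible set is closed and contains $\alpha$ by (2), so a minimizer exists.

### B. Sample complexity.

*Theorem 1 (Negahban and Shah [1], for independent samples):* With probability at least $1-4^{-n}$, the following holds for all $f$ and all noise vectors obeying (2). For every family $S$ whose size $s$ satisfies

$$m\ge4096\,s^2n, \tag{4}$$

every solution $\widehat\alpha$ of (3) satisfies

$$\|\widehat\alpha-\alpha\|_2\le4\epsilon+8\,\|\alpha_{S^c}\|_1\Big(\frac nm\Big)^{1/4}. \tag{5}$$

In particular, under (4) an $s$-sparse function is recovered exactly when $\epsilon=0$. The program does not involve $S$, so (5) may be applied with the best family that the sample size allows.

## IV. Proof of Theorem 1.

Put $\Delta=\widehat\alpha-\alpha$. Both $\alpha$ and $\widehat\alpha$ are feasible in (3), and $\widehat\alpha$ is optimal. Hence

$$\frac1{\sqrt m}\|A\Delta\|_2\le2\epsilon\qquad\text{and}\qquad\|\alpha\|_1-\|\widehat\alpha\|_1\ge0. \tag{6}$$

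We combine these facts with the following lemma, which is proved in the Appendix.

*Lemma 1:* Let $\delta=2(n/m)^{1/4}$. With probability at least $1-4^{-n}$,

$$\|v\|_2\le\frac1{\sqrt m}\|Av\|_2+\delta\|v\|_1\qquad\text{for all }v\in\mathbb R^{2^n}. \tag{7}$$

This event depends only on the sample points. When it occurs,

$$\begin{aligned}
\|\Delta\|_2&\le2\epsilon+\delta\sum_J\big(|\Delta_J|+|\alpha_J|-|\widehat\alpha_J|\big)\\
&\le2\epsilon+2\delta\|\Delta_S\|_1+2\delta\|\alpha_{S^c}\|_1\\
&\le2\epsilon+\tfrac12\|\Delta\|_2+2\delta\|\alpha_{S^c}\|_1.
\end{aligned} \tag{8}$$

The first line is (7) for $v=\Delta$, together with (6). The second holds because, by the triangle inequality, each summand is at most $2|\Delta_J|$ and also at most $2|\alpha_J|$. The third uses $\|\Delta_S\|_1\le\sqrt s\,\|\Delta\|_2$ and $\delta\sqrt s\le\frac14$, the latter being a restatement of (4).

Rearranging gives $\|\Delta\|_2\le4\epsilon+4\delta\|\alpha_{S^c}\|_1$, which is (5). ■

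## V. Discussion.

The randomness enters the proof only through a moment of order $2n$, which is why $2n$-wise independence suffices. For example, suppose $m\le2^n$ and identify the cube with the field $\mathbb F_{2^n}$. The values of a uniformly random polynomial of degree less than $2n$ at $m$ distinct points are uniform and $2n$-wise independent, by interpolation, cf. [13]. Theorem 1 therefore holds for a sample generated from $2n^2$ random bits, in place of $mn$.

The proof also covers the variant discussed in [1], where $\alpha$ and the program (3) are restricted to a known family of $N\ge2$ indices. Only the differences $J\triangle K$ of members of that family then occur in (12), and there are at most $2^k$ of them for $k=\lceil2\log_2N\rceil$. For $2k$-wise independent samples, the same argument with moments of order $2k$ gives Theorem 1 with $k$ in place of $n$. We have not improved the quadratic dependence on $s$, for which we refer to [8], [9].

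## Appendix

We prove Lemma 1. Let $b_J=\frac1m\sum_{i=1}^m\chi_J(x^i)$, so that $b_\emptyset=1$. For $J\ne\emptyset$,

$$\mathbb E\,b_J^{2n}=\frac1{m^{2n}}\sum_{(i_1,\dots,i_{2n})\in[m]^{2n}}\mathbb E\big[\chi_J(x^{i_1})\cdots\chi_J(x^{i_{2n}})\big]. \tag{9}$$

Each term involves at most $2n$ independent signs of mean zero. It therefore equals $1$ if every index occurs an even number of times, and $0$ otherwise.

Any sequence of the first kind can be written down in $n$ rounds, where a round enters one element of $[m]$ in the leftmost empty position and in one other empty position. Each round offers at most $2nm$ choices, so there are at most $(2nm)^n$ such sequences. Since $\delta^4=16n/m$,

$$\mathbb E\sum_{J\ne\emptyset}b_J^{2n}\le2^n\Big(\frac{2n}m\Big)^n=4^{-n}\delta^{4n}. \tag{10}$$

By Markov's inequality, with probability at least $1-4^{-n}$ the sum is at most $\delta^{4n}$, and then

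$$|b_J|\le\delta^2\qquad\text{for all }J\ne\emptyset. \tag{11}$$

On this event, the identity $\chi_J\chi_K=\chi_{J\triangle K}$ gives, for every $v$,

$$\frac1m\|Av\|_2^2=\sum_{J,K}v_Jv_K\,b_{J\triangle K}\ge\|v\|_2^2-\delta^2\|v\|_1^2, \tag{12}$$

because the terms with $J=K$ sum to $\|v\|_2^2$ and (11) applies to all the others. Thus $\|v\|_2^2\le\big(\frac1{\sqrt m}\|Av\|_2+\delta\|v\|_1\big)^2$, which is (7). ■
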